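# Order-Optimal Coded Data Rebalancing for Arbitrary Sequences of Node Removals and Additions with Subcubic File Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a file replicated $r$ times across $K$ nodes that share a broadcast link. Whenever a node leaves or joins, the nodes must restore the replication factor and equalize their storage to within one bit. When $r$ and $K-r$ both grow linearly in $K$, the known schemes with optimal communication load need a file of exponential size. Cyclic placement needs only cubic size, but its load is then $\Theta(K)$ times the optimum. Vaishya, Chandramouli, Kale and Krishnan asked whether this gap can be reduced with a small file.

We reduce the gap to a constant. If $K$ stays within a constant multiple of $r$, a file of $K^{1+o(1)}$ bits suffices to handle every operation of an arbitrarily long sequence of removals and additions within a constant factor of the minimum load. The exponent $1$ is best possible. For arbitrary $r\ge2$, the same guarantee holds with an absolute constant and file size $K_{\max}^{2+o(1)}$, where $K_{\max}$ bounds the number of nodes. The constants are large, and the results are asymptotic.

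## I. Introduction

A replicated database is balanced when every bit has the same number $r$ of copies and all $K$ nodes store the same amount. The departure or arrival of a node destroys this property, and restoring it costs communication. Krishnan, Lalitha and Natarajan [1] showed that coded broadcasts reduce the cost of a removal by a factor $r-1$, and that no larger gain is possible. Their placement keeps its form after each operation, so the scheme can be applied repeatedly. However, its file size is a multiple of $(K+1)!/r!$. Random placement attains the same load as the file size tends to infinity [2].

Vaishya *et al.* [3] brought the file size down to $\Theta(K^3)$ by placing the data cyclically. Their load is order-optimal when $r$ or $K-r$ is bounded. When both are $\Theta(K)$, it exceeds the optimum by a factor $\Theta(K)$, so only a constant coding gain remains. The first open problem in [3] asks for a placement with small file size that narrows this gap.

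We show that in this regime the full order of the coding gain is available at nearly linear file size, and that it can be kept indefinitely. Our bounds hold for each operation separately, even when an adversary who sees the placement chooses the nodes to remove.

Section II gives the model and the main result (Theorem 1). Section III constructs the scheme for $K=O(r)$. Section IV uses it as a component to treat every replication factor. Section V proves the lower bounds, and Section VI lists open questions.

*Notation:* We write $[n]=\{1,\dots,n\}$. The expression $(1\pm\delta)x$ denotes a number between $(1-\delta)x$ and $(1+\delta)x$.

### A. Relationship to Coded Caching and Dynamic Storage

The file-size problem is familiar from coded caching [4]. There, XOR-based schemes are described by placement delivery arrays [5], which correspond to Ruzsa–Szemerédi graphs [6], [7]. At a constant memory ratio, such arrays cannot give constant load with linear subpacketization [6]. Shanmugam, Tulino and Dimakis [7] obtained linear subpacketization with load $K^{\eta}$, for any fixed $\eta>0$, from the graphs of Alon, Moitra and Sudakov [8]. We know of no array with constant load and $K^{1+o(1)}$ rows.

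Our scheme does not need one. It combines two weaker arrays, using the fact that in rebalancing we may choose where copies go and may delete them for free. The first array is a variant of the geometric construction of [8], which builds on Fox and Loh [9]. The second is a variant of the construction of Fischer *et al.* [10]. We also use the global rebuilding technique for dynamic data structures [11] and the parity broadcasts of Birk and Kol [12]. Our contribution is the mechanism that couples the two arrays and keeps the database balanced.

Lazy repair [13] also saves bandwidth through staggered background work, but it lets the redundancy fluctuate. Here every bit has exactly $r$ copies after every operation. Placement delivery arrays have recently been applied to distributed computing with arriving and departing workers [14], where the objective is the shuffle load.

## II. Rebalancing for Sequences of Removals and Additions

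A file consists of $F$ bits, and node $i$ stores a subset $D_i$ of them. A database on $K$ nodes is *$r$-balanced* if every bit is stored at exactly $r$ nodes and
$$|D_i|\in\{\lfloor rF/K\rfloor,\lceil rF/K\rceil\}\quad\text{for all }i.$$
This is the definition of [1] whenever $K$ divides $rF$. Without the rounding, $rF$ would have to be divisible by every value that $K$ takes.

**Definition 1 (Rebalancing strategy).** An *operation* removes any one node or adds an empty node, subject to $K\ge r$. A *strategy* specifies an initial $r$-balanced database and, after each operation:

1. an $r$-balanced target database on the new node set;
2. a fixed-length message that each node computes from its current content and broadcasts;
3. a decoder with which each node obtains its target content from its current content and the broadcasts.

These choices may depend on the operations so far, but not on the values of the bits. The *load* of an operation, $L_{\mathsf{rem}}$ or $L_{\mathsf{add}}$, is the number of bits broadcast divided by $F/K$, where $K$ counts the nodes before the operation.

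This is the normalization of [3]. In it, the optimal loads of [1] are $L_{\mathsf{rem}}=r/(r-1)$ and $L_{\mathsf{add}}=rK/(K+1)$. Uncoded removal has load $r$.

**Theorem 1.**

1. *For every integer $\kappa\ge2$ there are a constant $C$ and a function $F_0(r)=r^{1+o(1)}$ with the following property. For all $r\ge2$ and $F\ge F_0(r)$, some strategy achieves*
$$L_{\mathsf{rem}}\le C,\qquad L_{\mathsf{add}}\le Cr \tag{1}$$
*at every operation of every sequence along which $r\le K\le\kappa r$.*
2. *There are an absolute constant $C$ and a function $g(r)=r^{o(1)}$ with the following property. For all $2\le r\le K_{\max}$ and $F\ge g(r)K_{\max}^2$, some strategy achieves (1) at every operation of every sequence along which $r\le K\le K_{\max}$.*
3. *If $r\ge2$ and $F\ge K$, every strategy has $L_{\mathsf{rem}}\ge1/2$ and $L_{\mathsf{add}}\ge r/3$. For any $F$, achieving $L_{\mathsf{rem}}\le C$ for every choice of the removed node requires $F\ge K/C$.*

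For $r=\Theta(K)$ and $K-r=\Theta(K)$, the comparison is as follows.

| Scheme | File size | $L_{\mathsf{rem}}$ |
|---|---|---|
| Krishnan *et al.* [1] | at least exponential in $K$ | $r/(r-1)$ |
| Cyclic placement [3] | $\Theta(K^3)$ | $\Theta(K)$ |
| Theorem 1, part 1 | $K^{1+o(1)}$ | $O(1)$ |

**Remark 1.** The addition loads of [1] and [3] are exactly optimal, whereas ours is optimal only up to a constant. Our placement also depends on the history of operations, which the nodes are assumed to know. Random choices below serve only as existence proofs. The resulting strategy is deterministic and has zero error.

## III. Proof of Theorem 1: Rebalancing with Nearly Linear File Size

We prove part 1 with one extra property, needed in Section IV. Initially and at each operation, we may prescribe which nodes receive the larger of the two permitted sizes.

Put $\Lambda=F/r$. Since $K\le\kappa r$, it suffices to send $O(\Lambda)$ bits per removal and $F$ bits per addition. Implied constants in this section depend only on $\kappa$.

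### A. Intuition for the Scheme

Call a node a *vacancy* of a bit if it does not store that bit. Each bit has $K-r$ vacancies, and each lost copy must be restored at one of them. For one XOR to serve $\Omega(K)$ nodes, the vacancies must be highly structured.

We use two structures on disjoint sets of nodes. A *fine* array has nearly linear size, but gives each bit only a small number $h$ of vacancies, which soon run out. A *coarse* array gives each bit a constant fraction of its vacancies. Its size is superpolynomial in its number of columns, so we let each column stand for $h$ nodes. This leaves few columns.

Lost copies are restored through the fine array. About once in $h/2$ removals, each bit is delivered to many nodes of one coarse column. It then has surplus copies, and deleting them recreates its fine vacancies. The coarse vacancies run out much more slowly, and we renew them by rebuilding a small batch of bits at each removal. The freedom in placing this batch also corrects the balance.

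### B. Arrays and Coded Transmissions

**Definition 2.** An *$(n,h)$-array* has $n$ columns, a nonempty set $X$ of rows, and $s$ symbols. Each row $x$ has a set $A_x$ of $h$ columns and a symbol $\sigma(x,j)$ for each $j\in A_x$. We require:

- if $\sigma(x,j)=\sigma(x',j')$ and $(x,j)\ne(x',j')$, then $j\notin A_{x'}$;
- $s\le12|X|h/n$.

The first condition is the usual one for placement delivery arrays. The second says that an average symbol occurs in at least $n/12$ columns. By the first condition, no symbol repeats within a row or a column. Hence each column belongs to $A_x$ for at most a fraction $s/|X|\le12h/n$ of the rows.

Taking $t$ copies of an $(n,h)$-array, with disjoint rows and columns but the same symbols, gives a $(tn,h)$-array.

**Example.** Let the rows be the pairs $x\subset[4]$, with $A_x=x$, and let $\sigma(x,j)$ be the other element of $x$. Suppose bit $W_x$ is missing only at the nodes in $x$. Symbol $4$ gives the broadcast $W_{14}\oplus W_{24}\oplus W_{34}$, from which nodes $1,2,3$ each decode a new bit.

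**Lemma 1.** *For all sufficiently large $\nu$ there is an integer $h\in[2,\nu/12]$ such that, with $\ell=\lfloor\nu/h\rfloor$ and $h'=\lfloor\ell/12\rfloor$, there exist a $(\nu,h)$-array with at most $\nu^{1+o(1)}$ rows and an $(\ell,h')$-array with at most $\nu^{o(1)}$ rows.*

The proof is in the Appendix. Note that
$$\nu/48\le hh'\le\nu/12. \tag{2}$$

**Lemma 2.** *Assign at most $F$ bits to rows of an $(n,h)$-array, with at most $M$ bits per row, where $M>4\ln F$. Give each bit a set of at least $h/2$ acceptable columns within its set $A_x$. Suppose a receiver in column $j$ knows all the bits whose rows satisfy $j\notin A_x$. Then at most $48M|X|/n+1$ XORs deliver every bit to an acceptable column. Each XOR delivers at most one bit to each column.*

*Proof.* Draw $\lceil4Ms/h\rceil$ symbols independently and uniformly. A draw *suits* a bit if its symbol occurs at an acceptable column of the bit's row. Each bit is suited by at least $2M$ draws in expectation. By the Chernoff bound, it is suited by fewer than $M$ with probability at most $e^{-M/4}<1/F$. Fix draws for which every bit is suited by at least $M$.

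Within each row, greedily assign the bits to distinct draws that suit them. For each draw, send the XOR of its bits. By Definition 2, the columns served by a draw are distinct, and each knows every summand except its own. ∎

**Lemma 3.** *Suppose one node knows a set of bits, and each of at most $K$ nodes lacks at most $v$ of them. Then $v+\log_2K+2$ broadcast bits suffice for all the nodes to learn the set.*

*Proof.* Send $\lceil v+\log_2K+1\rceil$ uniformly random parities. For each node, the parity matrix restricted to its missing bits fails to have full column rank with probability at most $1/(2K)$. ∎

**Observation 1.** If integers $0\le b_i\le n$ sum to $rn$, then $n$ bits can be placed with $r$ copies each so that node $i$ stores $b_i$ of them. To do so, write out the list of bits $r$ times and cut it into consecutive runs of lengths $b_i$.

### C. The Placement

Set $\delta=1/(100\kappa)$. We use a small constant $\varepsilon\le\delta/10^4$, fixed after Lemma 4. We then choose a constant $m_*\ge1/\varepsilon$, large enough for Lemma 1 to apply below.

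A *layout* is created on the current $K_0$ nodes, provided that $m_0=K_0-r\ge m_*$. Put
$$\nu=\lfloor\delta m_0/12\rfloor,\qquad t=\lfloor\delta K_0/(3\nu)\rfloor .$$
Then
$$\nu\ge\delta m_0/24,\qquad t\nu\ge\delta K_0/4,\qquad t\ge3K_0/m_0. \tag{3}$$
Take $h,\ell,h'$ from Lemma 1, and let $P=\lfloor h/2\rfloor$. The *fine array* consists of $t$ copies of the $(\nu,h)$-array and has row set $X$. The *coarse array* consists of $t$ copies of the $(\ell,h')$-array and has row set $X'$.

Choose $1/\delta$ disjoint sets of nodes, called *zones*. Each zone has:

- one *fine slot* for each fine column;
- $h$ *coarse slots* for each coarse column;
- $\nu$ *reserve nodes*.

Each slot is occupied by its own node. A zone has at most $3t\nu\le\delta K_0$ nodes, so the zones fit.

Each bit receives a *label* consisting of a zone, a fine row, a coarse row, and a *turn* in $[P]$. Its *footprint* is the set of $h+hh'$ slots in its zone that lie in the columns of its two rows. A bit *conforms* to the layout if all its vacancies within its zone lie in its footprint. In particular, a reserve node stores every conforming bit of its zone.

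We choose the labels so that:

- **(a)** each (zone, fine row) pair has at most $M=2F/|X|$ bits;
- **(b)** each (zone, coarse row, turn) triple has at most $M'=2F/(P|X'|)$ bits;
- **(c)** each fine slot is in the footprints of at most $24hF/(Pt\nu)=O(\Lambda)$ bits of any one turn;
- **(d)** each zone has at most $2\delta F$ bits, and each slot is in at most $\frac23\delta Fm_0/K_0$ footprints.

To see that such labels exist, choose them independently and uniformly. A given slot lies in a random footprint with probability at most $\delta/t\le\delta m_0/(3K_0)$. For a fine slot, the probability is also at most $12h/(t\nu)$. Thus every bound in (a)–(d) is at least twice the corresponding mean.

By Lemma 1 and $t\nu\le\kappa r$, there is a function $1\le\Phi(r)=r^{o(1)}$ such that $|X|$ and $P|X'|$ are at most $r\Phi(r)$ in every layout. Choose $F_0(r)=r^{1+o(1)}$, exceeding $\kappa r$ and a sufficiently large constant, so that
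$$\Lambda\ge\Phi(r)\ln^2F\quad\text{for all }F\ge F_0(r). \tag{4}$$
Every bound in (a)–(d) is then $\Omega(\ln^2F)$, and there are $F^{O(1)}$ conditions. The Chernoff bound and a union bound give the required labels.

### D. Algorithm for Node Removal

Consecutive removals are grouped into *epochs*. At the start of an epoch, the database is balanced and all bits conform to one layout, called *old*. This layout was created at the start of the previous epoch, or has just been initialized as in Subsection F.

Let $K_0$ and $m_0=K_0-r\ge m_*$ be the current values. Create a *new* layout, and set
$$B=\lfloor\varepsilon m_0\rfloor,\qquad\beta=F/B,\qquad\mu=\beta m_0/K_0.$$
The epoch lasts for $B$ removals. We have
$$\Lambda/(\varepsilon\kappa)\le\mu\le2\Lambda/\varepsilon. \tag{5}$$
Partition the bits into $B$ *batches*, each with the following properties:

- **(e)** it has at least $(1-\delta)\beta$ bits, of which at most $3\delta\beta$ belong to any one new zone;
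- **(f)** at the start of the epoch, each node lacks $(1\pm\delta)\mu$ of its bits;
- **(g)** each slot of either layout is in the footprints of at most $\delta\mu$ of its bits.

A uniformly random assignment of bits to batches works, again by (4) and the Chernoff bound. The means in (e) are $\beta$ and at most $2\delta\beta$. The mean in (f) is within $1$ of $\mu$, because the database is balanced. For (g), the ratio $(K-r)/K$ at the creation of the old layout was at most $m_0/((1-\varepsilon)K_0)$. So by (d), the mean is at most $0.8\,\delta\mu$.

Each bit follows the old layout until its batch is moved, and the new layout afterwards. Steps 1–3 below are carried out in both layouts.

**Algorithm 1** (the $\tau$-th removal of an epoch, removing node $k$).

1. **Substitute.** If $k$ occupies a slot, give that slot to a reserve node of the same zone.
2. **Repair.** Deliver each bit that was stored at $k$ to one of its vacant fine slots.
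3. **Refill.** Consider each bit whose turn equals the total number of removals so far, modulo $P$. Suppose it is stored at $d>0$ fine slots of its footprint. Deliver it to $d$ vacant slots in one coarse column of its footprint, and delete it from those $d$ fine slots.
4. **Move.** Make batch $\tau$ known to all nodes. Place its bits afresh in the new layout, with their whole footprints vacant, so that every node has its prescribed size.

### E. Correctness and Communication Load of Algorithm 1

**Lemma 4.** *Steps 1–3 can be carried out with $O(\Lambda)$ broadcast bits. Afterwards every bit conforms to its layout and has exactly $r$ copies, and every node is within $C_1\Lambda$ of its prescribed new size. The constant $C_1$ depends on $\kappa$ but not on $\varepsilon$.*

*Proof.* Fix a layout, created with parameter $m_0$. It is used for at most two epochs, hence for at most $2\varepsilon m_0$ removals. By (2) and (3),
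$$2\varepsilon m_0\le hh'/4<\nu .$$
So each zone always has a reserve node, which acts as its sender. A substitute already stores all conforming bits of the zone, and Steps 2 and 3 act only within footprints. Conformity is therefore preserved.

In Steps 1 and 2 together, a bit loses at most one vacant slot. If it was stored at $k$, it loses one in Step 2 only. Otherwise it loses at most one in Step 1 only. Step 3 preserves the total number of vacant slots and restores all $h$ fine ones. Since a bit is refilled once in every $P$ removals, it always has at least $h-P\ge h/2$ vacant fine slots, and $d\le h/2$.

The same count shows that a bit always has at least $\frac34hh'$ vacant coarse slots. Hence at least $h'/2$ of its coarse columns contain at least $h/2\ge d$ vacant slots each.

Lemma 2 now applies in each zone, with (a) for Step 2 and (b) for Step 3. Since $P\ell\ge\nu/6$, the number of transmissions per zone is at most
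$$\frac{96F}{t\nu}+\frac{96F}{Pt\ell}+2=O(\Lambda),$$
by (3). There are $2/\delta$ zones in all. Step 2 restores $r$ copies, and Step 3 preserves that number.

A node gains at most one bit per transmission, and it deletes $O(\Lambda)$ bits by (c). Its prescribed size changes by at most $rF/(K(K-1))+2\le\Lambda+2$. None of these estimates involves $\varepsilon$. ∎

Now fix $\varepsilon=\min\{\delta/10^4,\ \delta/(\kappa C_1)\}$. By (5),
$$C_1\Lambda\le\delta\mu. \tag{6}$$
The next lemma shows that one batch can absorb an error of this size.

**Lemma 5.** *Consider a layout with parameters $K_0,m_0$ after at most $\varepsilon m_0$ removals, when $K$ nodes remain. Let $\beta>0$ and $\mu=\beta m_0/K_0$, and let $\mathcal B$ be a set of bits satisfying (e) and (g) for this layout. Let integers $v_i=(1\pm3\delta)\mu$ sum to $|\mathcal B|(K-r)$. Then $\mathcal B$ can be placed so that node $i$ lacks exactly $v_i$ of its bits, and every bit has $r$ copies, conforms, and has its whole footprint vacant.*

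*Proof.* First make the footprints vacant. Each bit $w$ needs
$$m=K-r-h-hh'\ge(1-\delta)m_0$$
further vacancies, all outside its zone $Z_w$. By (g), node $i$ must supply $f_i$ of them, where $0\le f_i\le(1+3\delta)\mu$ and $\sum_if_i=m|\mathcal B|$.

Form a network with an arc of capacity $f_i$ from the source to node $i$, a unit arc from $i$ to $w$ whenever $i\notin Z_w$, and an arc of capacity $m$ from $w$ to the sink. By the max-flow min-cut theorem and integrality, it suffices to show that every nonempty node set $S$ satisfies
$$\sum_{i\in S}f_i\le\sum_{w\in\mathcal B}\min\{m,|S\setminus Z_w|\}. \tag{7}$$
If $|S|\ge m+\delta K_0$, the right side equals $m|\mathcal B|$, and (7) holds.

Otherwise $|S|\le(1-99\delta)K_0$, because $m\le m_0\le(1-100\delta)K_0$. By (e), each node lies outside $Z_w$ for at least $(1-4\delta)\beta$ bits $w$. The right side of (7) is therefore at least
$$\min\Big\{1,\frac m{|S|}\Big\}\sum_w|S\setminus Z_w|\ \ge\ \frac{(1-\delta)m_0}{(1-99\delta)K_0}\,(1-4\delta)\beta|S|\ \ge\ (1+3\delta)\mu|S|.$$
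This proves (7). ∎

We can now carry out Step 4. A node occupies at most one slot of the old layout during its life. Since the epoch began, its holdings in batch $\tau$ have changed only for bits whose footprints contain that slot. By (f) and (g), it lacks $(1\pm2\delta)\mu$ bits of the batch after Step 3.

Let $v_i$ be this number for node $i$, plus its current size, minus its prescribed size. Then $v_i=(1\pm3\delta)\mu$ by Lemma 4 and (6). The corrections sum to zero, since the current and prescribed sizes both sum to $rF$. Lemma 5 therefore gives a placement in which every node has exactly its prescribed size.

To make the batch known, apply Lemma 3 once for each old zone, with a reserve node as sender. By (4) and (5), this costs at most
$$\delta^{-1}(2\mu+\log_2K_0+2)=O(\Lambda)$$
bits. Together with Lemma 4, this gives $L_{\mathsf{rem}}=O(1)$.

Every sender uses only bits that it stored before the removal. Each receiver can simulate the four steps in order, so a single round of broadcasts suffices. After $B$ removals, all bits conform to the new layout and the next epoch begins.

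### F. Initialization, Node Addition, and Bounded $K-r$

To initialize when $K-r\ge m_*$, create a layout and apply Lemma 5 to the whole file with $\beta=F$. Its hypotheses follow from (d), as the prescribed vacancy counts are within $1$ of $\mu$. When $K-r<m_*$, use Observation 1.

When a node is added, broadcast the whole file and initialize again. This gives $L_{\mathsf{add}}=K\le\kappa r$.

Finally, suppose that $K-r<m_*$ after an initialization or at the end of an epoch. Until the next addition, handle removals as follows. Choose $K-r+1$ survivors, which is possible because $r\ge2$. Every bit is stored by at least one of them, so partition the file among them accordingly. Each node lacks at most $m_*\Lambda+1$ bits. At most $m_*$ applications of Lemma 3 therefore make the whole file known to all nodes, at cost $O(\Lambda)$. Observation 1 supplies the target database.

This completes the proof of part 1. ∎

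## IV. Proof of Theorem 1: Rebalancing for Every Replication Factor

Let $F_0=F_0(r)\ge6$ come from part 1 with $\kappa=12$, and set $g(r)=F_0/r$. Writing $\lambda=F/K$, the assumption on $F$ gives
$$(K/r)F_0\le\lambda. \tag{8}$$
We run many copies of the scheme of Section III on node sets of size $O(r)$, called *cells*. Cells that become too small are merged gradually.

### A. Maintaining the Cells

The nodes are partitioned into *regions* of two kinds.

- A *stable* region is a single cell of weight $1$. It is *small* if it has at most $4r$ nodes.
- A region *in transition* has a counter $a$ and two partitions into cells. The old cells have weight $1-a/r$, and the new cells have weight $a/r$.

To *advance* a transition is to increase $a$ by one. When $a=r$, the old cells are dropped and each new cell becomes a stable region. Initially all regions are stable, with sizes in $[6r,12r)$, or there is one region if $K<12r$.

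After a removal, advance the affected region if it is in transition. Next advance a transition with the largest counter, if one exists. Then, if there are a small region and another stable region, unite them in a transition with $a=0$. They are its old cells. Its new partition has one cell if the union has fewer than $12r$ nodes, and two nearly equal cells otherwise.

An added node joins a stable region. If there is none, first complete one transition outright. A region that reaches $12r$ nodes is split at once into two stable regions of size $6r$.

**Lemma 6.** *Every cell has fewer than $12r$ nodes. Each node lies in at most two cells, whose weights sum to $1$. If there is more than one cell, then all cells have at least $2r$ nodes and $K\ge5r$.*

*Proof.* We check inductively that, after each operation, a small region can exist only as the sole stable region.

A region becomes small at size $4r$. If it is the only region, it remains the only one until it grows to $12r$ nodes. Otherwise it waits at most $r$ removals to be merged, since the largest counter increases at each removal while it waits. It thus has at least $3r$ nodes when merged, and its partner has more than $4r$.

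The union has between $7r$ and $16r$ nodes, so the new cells start with sizes in $[6r,12r)$. A region loses at most $r$ nodes during its transition. Its old cells therefore keep at least $2r$ nodes, and its new cells keep at least $5r$. In particular, completing a transition creates no small region.

A removal creates at most one small region, and only if none existed before. The merging rule then restores the inductive claim. Additions preserve it, and the stated bounds follow. ∎

### B. Placement and Communication Load

A *page* is a set of $F_0$ bits maintained on one cell by the strategy of part 1. A cell $G$ of weight $w_G$ holds
$$p_G=\Big\lfloor\frac{w_G|G|(F-\lambda)}{KF_0}\Big\rfloor$$
pages. We prescribe the rounding in these pages cyclically, so that the amounts which the nodes of $G$ store for that cell differ by at most one.

Bits in no page are *loose*. There are at most $K/r$ cells, and $\sum_Gw_G|G|=K$. By (8), there are at most $2\lambda$ loose bits.

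The loose bits complete the balance. If there is one cell, place them one at a time on the $r$ least loaded nodes. Otherwise put $u=r\lambda/K\ge F_0$. By Lemma 6, the number $b_i$ of bits that node $i$ still needs satisfies
$$u/2\le u-3\le b_i\le u+F_0+3\le5u/2.$$
The number of loose bits is $\sum_ib_i/r\ge Ku/(2r)\ge5u/2$. Observation 1 therefore applies.

At a removal, we do the following:

1. Update the cells, and dissolve pages wherever $p_G$ decreases.
2. Broadcast the dissolved pages and all loose bits uncoded.
3. Rebalance the retained pages of the cells that lost the node.
4. Form the required new pages from the broadcast bits, and place the rest as loose bits.

Step 3 concerns $O(r\lambda/F_0)$ pages, each costing $O(F_0/r)$ bits. Its total cost is $O(\lambda)$.

For Step 2, the quantity $w_G|G|$ changes for only $O(1)$ cells, by $O(1)$ in each. The factor $(F-\lambda)/K$ changes by $O(\lambda/K)$. Rounding contributes at most one page per cell. So the dissolved pages contain $O(\lambda+KF_0/r)=O(\lambda)$ bits, and $L_{\mathsf{rem}}=O(1)$.

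At an addition, we also dissolve all pages of the $O(1)$ cells whose membership or weight changes, and Step 3 is not needed. These pages contain $O(r\lambda)$ bits, so $L_{\mathsf{add}}=O(r)$. All constants here are absolute, which proves part 2. ∎

## V. Lower Bounds on the Load and the File Size

For exactly equal node sizes, the sharp load bounds are in [1]. To cover rounding, we prove part 3 by the acyclic subgraph argument from index coding [15].

Suppose node $k$ is removed. For each bit of $D_k$, choose a survivor that must newly store it. Order the survivors uniformly at random. Call the bit *good* if the chosen node precedes all $r-1$ surviving holders, which happens with probability $1/r$. Fix an order with at least $|D_k|/r$ good bits, and set all other bits to zero.

Every good bit held by a survivor is decoded by an earlier survivor. Simulating the decoders in order therefore recovers all good bits from the broadcasts alone. Hence at least $|D_k|/r$ bits are sent.

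For $F\ge K$, this gives $L_{\mathsf{rem}}\ge1-K/(rF)\ge1/2$. For any $F$, removing a nonempty node costs at least one bit, so $L_{\mathsf{rem}}\le C$ forces $F\ge K/C$. Finally, an added node must learn at least $\lfloor rF/(K+1)\rfloor$ bits. For $F\ge K$, this gives $L_{\mathsf{add}}\ge rK/(2(K+1))\ge r/3$. ∎

## VI. Conclusion

A coding gain of order $r$ can be sustained under arbitrary removals and additions with a subcubic file. When $K=O(r)$, the necessary and sufficient file size is $K^{1+o(1)}$. Two questions remain.

- Our scheme sends copies that it later deletes, and it loses further constant factors in the arrays. Can a load of $(1+o(1))\,r/(r-1)$ be sustained at nearly linear file size?
- Can the file size in part 2 be reduced to $K_{\max}^{1+o(1)}$ for all $r$?

## Appendix: Proof of Lemma 1

*A common construction.* Let $U$ and $Y$ be finite subsets of an abelian group, with $|U|=n$ and $|Y+U|\le\rho|Y|$. Suppose $E\subseteq Y\times U$ has at least $n|Y|/6$ elements and satisfies
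$$(y,u),(y,u'),(y',u')\in E,\quad y+u=y'+u'\quad\Longrightarrow\quad u=u'. \tag{9}$$
Let $h=\lfloor n/(12\rho)\rfloor$, and assume $h\ge1$. Group the pairs $(y,u)\in E$ by their sum. Cut each group into rows of exactly $h$ pairs, discarding the remainder. The pair $(y,u)$ puts symbol $y$ in column $u$.

Condition (9) gives the first requirement of Definition 2. At most $h\rho|Y|\le n|Y|/12$ pairs are discarded, so at least $n|Y|/12$ remain. This gives the second requirement. We obtain an $(n,h)$-array with at most $n|Y|/h\le24\rho|Y|$ rows.

In both applications, $U$ consists of integer vectors of equal length. Then $y+u=y'+u'$ implies
$$\langle y,u'\rangle-\langle y',u'\rangle=\langle u'-u,u'\rangle=\tfrac12\|u-u'\|^2. \tag{10}$$

*The fine array.* For $D\ge3$, put $q=\lfloor D^{1/4}/\ln D\rfloor$, $R=\lceil\ln D\rceil$ and $Q=Rq$. Let $D$ be least with $(q/5)^D\ge\nu$. As $\nu\to\infty$,
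$$\ln\nu=(\tfrac14+o(1))D\ln D.$$

The vectors in $\{-q,\dots,q\}^D$ have at most $Dq^2+1\le2^D$ different lengths. Hence at least $q^D$ of them have the same length. A ball of radius $\sqrt D$ about an integer point contains at most
$$\sum_{z\in\mathbb Z^D}e^{D-\|z\|^2}\le5^D$$
integer points. We can therefore greedily choose a set $U$ of $\nu$ vectors of equal length, with pairwise squared distances greater than $D$.

Let $Y=\{-Q,\dots,Q\}^D$ and $E=\{(y,u):|\langle y,u\rangle|\le D/4\}$. For uniform $y$, the inner product has mean zero and variance at most $Dq^2Q^2=o(D^2)$. By Chebyshev's inequality, $|E|\ge\nu|Y|/6$ for large $\nu$. For $u\ne u'$, the right side of (10) exceeds $D/2$, so (9) holds.

We have $|Y|=\nu^{1+o(1)}$ and $|Y+U|\le(1+1/R)^D|Y|$. So we may take $\rho=e^{D/R}$, for which
$$\ln\rho=O\big(\ln\nu/(\ln\ln\nu)^2\big). \tag{11}$$
This gives a $(\nu,h)$-array with $h=\lfloor\nu/(12\rho)\rfloor\in[2,\nu/12]$ and at most $\nu^{1+o(1)}$ rows.

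*The coarse array.* With the above $\rho$, we have $12\le\ell\le24\rho$. Put $d=4\lceil2\ln\ell\rceil$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}\le1/\ell$ of $\{\pm1\}^d$. Greedily choose a set $U$ of $\ell$ sign vectors with pairwise Hamming distances greater than $d/4$.

Let $Y=\mathbb Z_{3d}^{\,d}$, so that $Y+U=Y$. Let $E$ consist of the pairs with $\langle y,u\rangle\bmod3d\in[0,d/2)$. Exactly one sixth of all pairs qualify. For $u\ne u'$, the right side of (10) lies in $(d/2,2d]$. No such number is congruent modulo $3d$ to a difference of two elements of $[0,d/2)$, so (9) holds.

The common construction gives an $(\ell,\lfloor\ell/12\rfloor)$-array with at most $24(3d)^d$ rows. By (11), this is at most $\exp(O(\ln\nu/\ln\ln\nu))=\nu^{o(1)}$. ∎
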